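# Competing with the Ramp Loss of Drifting Classifiers in Multiclass Bandit Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multiclass bandit prediction, an online learner is told only whether each of its guesses among $K$ labels was right. Over $T$ trials, Banditron and its adaptive versions make $O(T^{2/3})$ more mistakes than the hinge loss of a fixed linear classifier. Later work reduced the excess to $O(\sqrt T)$ for related convex losses. We replace the hinge loss by the smaller ramp loss, remove the horizon from the bound, and let the classifier drift. Against classifiers with norm $B$, path length $P$ and cumulative ramp loss $L$, our learner makes $L+\tilde O(\sqrt{KDL}+KD)$ mistakes with high probability when it is given $D=1+B^2+BP$. The bound depends on neither $T$ nor the dimension, and we show that it is optimal up to logarithmic factors. The algorithm is explicit but takes exponential time.

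**General Terms:** Theory, Algorithms

**Keywords:** Bandit Feedback, Multi-class Classification, Ramp Loss, Tracking, Chaining

## 1. INTRODUCTION

A learner with bandit feedback can test a label only by predicting it. It must therefore divide its predictions between labels that it trusts (exploitation) and labels that it wants to learn about (exploration). The right division depends on how well the data can be classified, which is not known in advance.

Banditron [14] handles this tradeoff for linear classifiers by guessing at random with a fixed probability $\gamma$. Valizadegan, Jin and Wang [21] let $\gamma$ follow the observed performance of the learner. Their main result (Theorem 3 and Corollary 4 of [21]) states that, for every classifier $U$, the number of mistakes $M$ satisfies

$$E[M]\le\sum_{t=1}^T\ell_t(U)+O\big((1+\sqrt K\,|U|_F)\,T^{2/3}\big),\tag{1}$$

where $\ell_t$ is the multi-class hinge loss.

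This guarantee has three weaknesses. First, its last term grows with $T$ even when $U$ is nearly perfect. Second, $U$ cannot change over time. Third, a few outliers can make the hinge loss useless. For example, take $bn$ copies of the instance $1/b\in\mathbb R$ and $n$ copies of $-1$, all with label 1. The instances average to zero, so by convexity every $U$ has hinge loss at least $T$. No improvement of the last term in (1) can help here. Yet the *ramp loss* $\sum_t\min\{1,\ell_t(U)\}$ is only $T/(b+1)$ for a classifier of norm $b$.

We address all three weaknesses. Let $U_1,U_2,\dots$ have norm at most $B$, path length $P$ and cumulative ramp loss $L$, and put $D=1+B^2+BP$. Our algorithm has one tradeoff parameter $\epsilon\in(0,1]$. On every interval of trials it guarantees

$$E[M]\le(1+\epsilon)L+O\Big(\frac{KD}{\epsilon}\ln^3\frac K\epsilon\Big),\tag{2}$$

and a similar bound holds with high probability. Learning $\epsilon$ from the mistake count, with $D$ known, gives

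$$M\le L+\tilde O\big(\sqrt{KDL}+KD\big).\tag{3}$$

Here $\tilde O$ hides logarithms of $K$, $D$ and $L$ only. Both bounds are optimal up to logarithmic factors. The improvement is in the number of mistakes alone: unlike Banditron, the algorithm is not computationally efficient.

Section 2 compares these bounds with earlier ones. Section 3.1 fixes notation, Section 3.2 presents the algorithm, and Sections 3.3 and 3.4 prove (2) and (3). Lower bounds are in Section 4 and open questions in Section 5.

## 2. RELATED WORK

Most improvements of Banditron keep a convex benchmark. Beygelzimer et al. [5] and Foster et al. [11] obtained dimension-dependent $\tilde O(\sqrt T)$ bounds for variants of the squared hinge loss and for the logistic loss, respectively. Gaptron [22] and Gappletron [23] achieve the dimension-free excess $O(KB\sqrt T)$. Shibukawa et al. [20] obtained $O(B\sqrt{KT})$ for the logistic loss and asked whether $\sqrt T$ can be improved. Horizon-free bounds are known for separable data [6, 8, 10]. For drifting classifiers, Sakaue et al. [17] proved horizon-free bounds with convex losses and full feedback.

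Two results with non-convex benchmarks are closest to ours, and neither is computationally efficient. Daniely and Helbertal [8] obtained an excess of $\tilde O(B\sqrt{KT})$ when every margin violation counts as a whole error, a benchmark that is at least the ramp loss. Foster and Krishnamurthy [12] used a ramp-type loss and proved non-constructively a dimension-free excess of order $T^{2/3}$. Both consider a fixed classifier. We know of no earlier bound of the form (2) or (3), even for $P=0$.

Our algorithm draws on several known ideas. It runs exponential weights [2] over experts that guess the updates of an online learner [4], and it creates new experts only after mistakes [3]. Hierarchies of exponential weights appear in algorithmic chaining [7]. Suppressing unlikely actions is the basis of small-loss bounds for finite policy classes [1, 15]. Logarithmic loss estimates come from [16, 18], and the path length argument from [13]. The new step is to chain lower bounds on the label probabilities in such a way that every scale has small variance without forced exploration. The $T^{2/3}$ rate in [12] arises from such exploration.

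## 3. BALANCING EXPLORATION AND EXPLOITATION AT SEVERAL SCALES

### 3.1 Preliminaries

Let $K\ge2$. In trial $t$ the environment chooses $\mathbf x_t\in\mathbb R^d$ with $\|\mathbf x_t\|_2\le1$, a label $y_t\in\{1,\dots,K\}$, and a comparator $U_t\in\mathbb R^{d\times K}$. The learner sees $\mathbf x_t$, draws a prediction $\tilde y_t$, and observes the indicator $[\tilde y_t=y_t]$.

The environment's choices may depend on earlier predictions but not on $\tilde y_t$. When the examples are fixed in advance, this allows the best comparators in hindsight. We write $E_t$ for expectation given everything that precedes the draw of $\tilde y_t$.

For $\mathbf z\in\mathbb R^K$ let $m_k(\mathbf z)=z_k-\max_{i\ne k}z_i$ and $m(\mathbf z)=\max_km_k(\mathbf z)\ge0$. The hinge loss is $\ell_t(U)=(1-m_{y_t}(U^\top\mathbf x_t))_+$. For an interval $I=\{t_0,\dots,T\}$ define

$$M=\sum_{t\in I}[\tilde y_t\ne y_t],\qquad L=\sum_{t\in I}\min\{1,\ell_t(U_t)\},$$

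$$B=\max_{t\in I}|U_t|_F,\qquad P=\sum_{t=t_0}^{T-1}|U_{t+1}-U_t|_F,\qquad D=1+B^2+BP.$$

A *link* $\sigma$ maps score vectors to distributions over the labels. A classifier that samples from $\sigma(U_t^\top\mathbf x_t)$ errs with probability

$$\lambda_t=1-\sigma_{y_t}(U_t^\top\mathbf x_t).$$

We will compete with $\sum_t\lambda_t$ for all links of the following kind.

**DEFINITION 1.** *A link $\sigma$ is a **good link** with constant $c>0$ if, for every $\mathbf z$, there are numbers $\rho_k(\mathbf z)\ge0$ such that*

*(a) $\sum_k\rho_k(\mathbf z)\le K\min_k\sigma_k(\mathbf z)$, and*

*(b) $\sigma_k(\mathbf z)-\sigma_k(\mathbf z')\le c\,\|\mathbf z-\mathbf z'\|_\infty\sqrt{\sigma_k(\mathbf z)+\rho_k(\mathbf z)}$ for all $\mathbf z'$ and $k$.*

Property (b) says that small probabilities change slowly. Property (a) relaxes this requirement to the extent that the link already explores every label.

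**PROPOSITION 1.** *(i) Let $\hat y$ be a maximizer of $z_k$ and let $\gamma=(1-m(\mathbf z))_+^2$. The **margin link***

$$\sigma_k(\mathbf z)=(1-\gamma)[k=\hat y]+\gamma/K$$

*is good with $c=6$. (ii) The softmax link $\sigma_k(\mathbf z)\propto e^{z_k}$ is good with $c=2$.*

The margin link is Banditron's sampling rule, with the exploration rate that Gaptron [22] uses for the smooth hinge loss.

PROOF. Put $\theta=\|\mathbf z-\mathbf z'\|_\infty$ and $h(u)=\min\{1,(1-u)_+\}^2$. The margin link can be written as $\sigma_k=1-h(m_k)+h(m)/K$. Take $\rho_k=\gamma[k=\hat y]$, which satisfies (a).

The margins $m_k$ and $m$ differ by at most $2\theta$ between $\mathbf z$ and $\mathbf z'$. Since $\sqrt h$ is 1-Lipschitz, $h(u)-h(u')\le2\sqrt{h(u)}\,|u-u'|$. If $k\ne\hat y$, then $h(m_k(\mathbf z))=1$, so

$$\sigma_k(\mathbf z)-\sigma_k(\mathbf z')\le4\theta\sqrt\gamma/K\le4\theta\sqrt{\sigma_k(\mathbf z)}.$$

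If $k=\hat y$, the difference is at most $4\theta+4\theta/K\le6\theta$, and $\sigma_k+\rho_k\ge1$. This proves (i).

For (ii), take $\rho=0$ and use $\sigma_k(\mathbf z')\ge e^{-2\theta}\sigma_k(\mathbf z)\ge(1-2\theta)\sigma_k(\mathbf z)$. □

### 3.2 Finding the Sampling Distribution using Nested Weights

Fix a good link and $\epsilon\in(0,1]$, and set

$$J=\Big\lceil\log_2\frac{24\sqrt K}{\epsilon}\Big\rceil,\qquad\eta=\frac{\epsilon}{128KJ},\qquad\beta=\frac{\epsilon\eta}{12}.$$

Level $j\in\{1,\dots,J\}$ has accuracy $\theta_j=2^{-j-1}/c$ and learning rate $\eta_j=4^{j-1}\eta$. Thus

$$\sum_j\frac1{\eta_j}\le\frac4{3\eta},\qquad\eta_j\theta_j^2=\frac{\eta}{16c^2}.\tag{4}$$

**Experts.** Consider the $2K+2$ letters *stay*, *reset* and $(k,\pm)$ for $1\le k\le K$. Give *stay* probability $1-\beta$ and each other letter probability $\beta/(2K+1)$. The prior $\nu$ of a word is the product of the probabilities of its letters.

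After $n$ mistakes, an *expert* is a tuple $\omega=(\omega_1,\dots,\omega_J)$ of words of length $n$. The word $\omega_j$ determines a matrix $W_j$. Starting from zero, its $i$th letter acts as follows:

- *stay* leaves the matrix unchanged;
- *reset* sets the matrix to zero;
- $(k,\pm)$ adds $\pm\theta_j\mathbf x$ to column $k$, where $\mathbf x$ is the instance of the $i$th mistake.

**Advice.** In trial $t$, each expert builds boxes $\mathbb R^K=Q_0\supseteq Q_1\supseteq\dots\supseteq Q_J$ by

$$Q_j=Q_{j-1}\cap\{\mathbf z:\|\mathbf z-W_j^\top\mathbf x_t\|_\infty\le\theta_j\}.$$

If this intersection is empty, which requires $j\ge2$, then $Q_j$ consists of the center of $Q_{j-1}$ instead. So for $j\geq 1$, the box $Q_j$ is nonempty and has $\ell_\infty$-diameter at most $2\theta_j$. Define

$$a_{0,k}=0,\qquad a_{j,k}=\inf_{\mathbf z\in Q_j}\sigma_k(\mathbf z),\qquad\Delta_{j,k}=a_{j,k}-a_{j-1,k}\ge0.$$

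The quantities of level $j$ depend only on $\omega_1,\dots,\omega_j$.

**Weights.** Each expert carries a charge $C(\omega)$. Let $F_J=C$ and

$$F_{j-1}(\omega_1,\dots,\omega_{j-1})=-\frac1{\eta_j}\ln\sum_{\omega_j}\nu(\omega_j)\,e^{-\eta_jF_j(\omega_1,\dots,\omega_j)}.\tag{5}$$

The number $F_0$ is our potential. We define a distribution over experts by giving $\omega_j$ the conditional probability $\nu(\omega_j)e^{-\eta_j(F_j-F_{j-1})}$ given $\omega_1,\dots,\omega_{j-1}$. Its expectation is denoted by $E_\omega$. Finally, let

$$q_k=E_\omega[a_{J,k}],\qquad H_k=\sum_{j=1}^J\eta_jE_\omega\big[(a_{J,k}-a_{j-1,k})^2\big],$$

$$\pi_k=\begin{cases}q_k-2H_k/q_k&\text{if }q_k^2>4H_k,\\0&\text{otherwise,}\end{cases}\qquad Z=\sum_k\pi_k.\tag{6}$$

---

**Algorithm 1** Nested Weights

Start with a single expert, whose words are empty and whose charge is zero. For $t=1,2,\dots$:

1. Receive $\mathbf x_t$ and compute $\pi$ and $Z$ by (6).
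2. Predict $\tilde y_t=k$ with probability $\pi_k/Z$.
3. If the prediction is correct, go to the next trial.
4. Otherwise, with $k=\tilde y_t$, add $\sum_jg_j(\omega)$ to the charge of each expert $\omega$, where
$$g_j=\frac1{\eta_j}\ln\Big(1+\min\Big\{1,\frac{\eta_j\Delta_{j,k}}{\pi_k}\Big\}\Big).$$
5. Replace each expert by all its extensions by one letter per word. The extensions inherit its charge.

---

The next two propositions give the key properties of this rule. The correction in (6) removes little probability, and it ensures that every mistake is fully reflected in the potential.

**PROPOSITION 2.** *In every trial, $Z\ge1-\epsilon/4$.*

PROOF. Let $\zeta$ be the center of an expert's box $Q_J$. For $0\le j\le J$,

$$0\le\sigma_k(\zeta)-a_{j,k}\le2^{-j}\sqrt{\sigma_k(\zeta)+\rho_k(\zeta)}.\tag{7}$$

For $j\ge1$ this is Property (b), since $\zeta\in Q_j$ and $2c\theta_j=2^{-j}$. For $j=0$ it follows from $\sigma_k\le\sqrt{\sigma_k}$.

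Put $s_k=E_\omega[\sigma_k(\zeta)]$ and $v_k=s_k+E_\omega[\rho_k(\zeta)]$, so that $\sum_ks_k=1$. Property (a) gives $\sum_iE_\omega[\rho_i(\zeta)]\le K\min_ks_k\le1$. Hence

$$\sum_kv_k\le2,\qquad\sum_{k:\,s_k>0}\frac{v_k}{s_k}\le2K.$$

From (7) and the Cauchy–Schwarz inequality,

$$H_k\le J\eta v_k,\qquad q_k\le s_k,\qquad\sum_k(s_k-q_k)\le2^{-J}\sqrt{2K}.$$

Consider $k$ with $s_k>0$. If $q_k<s_k/2$, then $s_k-\pi_k\le s_k\le2(s_k-q_k)$. Otherwise, both cases of (6) give $\pi_k\ge q_k-4H_k/q_k\ge q_k-8H_k/s_k$. Summing over $k$,

$$1-Z\le2^{1-J}\sqrt{2K}+16KJ\eta\le\epsilon/8+\epsilon/8.\qquad\square$$

**PROPOSITION 3.** *Every mistake increases $F_0$ by at least 1.*

PROOF. Step 5 does not change $F_0$, because the charges do not depend on the new letters. Let $F_j'$ be the functions (5) after Step 4, and put $G_j=F_j'-F_j-\sum_{i\le j}g_i$. Then $G_J=0$, the increase of the potential is $G_0$, and

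$$G_{j-1}=-\frac1{\eta_j}\ln E_\omega\big[e^{-\eta_j(g_j+G_j)}\,\big|\,\omega_1,\dots,\omega_{j-1}\big].$$

By downward induction and Jensen's inequality,

$$0\le G_j\le E_\omega\Big[\sum_{i>j}g_i\,\Big|\,\omega_1,\dots,\omega_j\Big].$$

Using $-\ln u\ge1-u$, then $1-e^{-u}\ge u-u^2/2$ for $u\ge0$, and Jensen's inequality once more, we get

$$E_\omega[G_{j-1}]\ge E_\omega[g_j+G_j]-\frac{\eta_j}2E_\omega\Big[\Big(\sum_{i\ge j}g_i\Big)^2\Big].\tag{8}$$

For $u\ge0$ we have $u-u^2/2\le\ln(1+\min\{1,u\})\le u$. With $k=\tilde y_t$, this gives

$$\sum_{i\ge j}g_i\le\frac{a_{J,k}-a_{j-1,k}}{\pi_k},\qquad g_j\ge\frac{\Delta_{j,k}}{\pi_k}-\frac{\eta_j(a_{J,k}-a_{j-1,k})^2}{2\pi_k^2}.$$

Summing (8) over $j$ yields $G_0\ge q_k/\pi_k-H_k/\pi_k^2$. Since $k$ was predicted, $\pi_k>0$, and so $\pi_k\ge q_k/2$. Therefore $\pi_k(q_k-\pi_k)=2H_k\pi_k/q_k\ge H_k$, which implies $G_0\ge1$. □

### 3.3 Bounding the Mistakes using a Fixed ε

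To bound the potential from above, we exhibit experts that follow the comparators. Fix $t_0$. For each level $j$ we build a word $\bar\omega_j$ with one letter for each mistake from trial $t_0$ on. Its first letter is *reset*, so from then on it determines a matrix $W$ regardless of the letters that precede it.

Call level $j$ *accurate* in a later trial $t$ if $\|(W-U_t)^\top\mathbf x_t\|_\infty\le\theta_j$. If trial $t$ is a mistake, the next letter is chosen as follows.

- If the level is accurate, choose *stay*.
- Otherwise, if $|W-U_t|_F^2\ge|U_t|_F^2+\theta_j^2$, choose *reset*.
- Otherwise choose $(k,\pm)$, where coordinate $k$ of $(U_t-W)^\top\mathbf x_t$ exceeds $\theta_j$ in absolute value and $\pm$ is its sign.

**PROPOSITION 4.** *Let $N_j$ count the letters other than stay that are written in $\bar\omega_j$ during $I$, excluding the first letter. Then $N_j\le(B^2+4BP)/\theta_j^2$.*

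PROOF. Consider

$$\psi=|W-U_t|_F^2-|U_t|_F^2=|W|_F^2-2\langle W,U_t\rangle.$$

It is zero after the first reset and is never below $-B^2$. A later reset lowers $\psi$ by at least $\theta_j^2$ by definition. A letter $(k,\pm)$ lowers it by at least $2\theta_j^2-\theta_j^2\|\mathbf x_t\|_2^2\ge\theta_j^2$.

A letter $(k,\pm)$ is used only when $\psi<\theta_j^2$. It therefore leaves $\psi<0$, and so $|W|_F\le2|U_t|_F$. Consequently $|W|_F\le2B$ throughout, and passing from $U_t$ to $U_{t+1}$ raises $\psi$ by at most $4B|U_{t+1}-U_t|_F$. Altogether, $-B^2\le4BP-N_j\theta_j^2$. □

**THEOREM 2.** *Run Algorithm 1 with a good link, and let $\Lambda=1+\ln((2K+1)/\beta)$. For every $t_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all intervals $I=\{t_0,\dots,T\}$ satisfy*

$$M\le(1+\epsilon)\sum_{t\in I}\lambda_t+R,$$

*where*

$$R=\frac{128KJ}{\epsilon}\Big(2\Lambda+22c^2J\Lambda(B^2+4BP)+2\ln\frac1\delta\Big).\tag{9}$$

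*If the examples and comparators are fixed in advance, $E[M]$ satisfies the same bound without the term in $\delta$.*

PROOF. We first bound the charges of the experts that follow the words $\bar\omega_j$, and then the potential.

Consider a trial $t$ after the first mistake of $I$. All these experts have the same matrices, and hence the same advice. Let $j_t\in\{0,\dots,J\}$ be the largest index such that levels $1,\dots,j_t$ are accurate. It is determined before $\tilde y_t$ is drawn. By induction on the level, $U_t^\top\mathbf x_t\in Q_{j_t}$, and so $a_{j_t,k}\le\sigma_k(U_t^\top\mathbf x_t)$ for all $k$.

If such a trial is a mistake, let $X_t=\sum_{j\le j_t}g_j$ be the charge on these levels. In every other trial let $X_t=0$.

Put $\bar\eta=3\eta/4$. By (4), the numbers $\bar\eta/\eta_j$ sum to at most 1. So when $\tilde y_t=k\ne y_t$, concavity of the logarithm gives

$$\bar\eta X_t\le\ln\Big(1+\frac{\bar\eta\,\sigma_k(U_t^\top\mathbf x_t)}{\pi_k}\Big).$$

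Label $k$ is drawn with probability $\pi_k/Z$. By Proposition 2,

$$E_t\big[e^{\bar\eta X_t}\big]\le1+\frac{\bar\eta\lambda_t}{Z}\le\exp\Big(\frac{\bar\eta\lambda_t}{1-\epsilon/4}\Big).\tag{10}$$

Thus $\exp\big(\bar\eta\sum_{t=t_0}^T(X_t-\lambda_t/(1-\epsilon/4))\big)$ is a nonnegative supermartingale in $T$ with initial value 1. By Ville's inequality, the probability that it ever exceeds $1/\delta$ is at most $\delta$. Outside that event, for all $T$,

$$\sum_{t\in I}X_t\le\frac{\sum_{t\in I}\lambda_t}{1-\epsilon/4}+\frac4{3\eta}\ln\frac1\delta.\tag{11}$$

Now fix $T$ and assume $M\ge1$. The remaining charges are controlled by $g_j\le(\ln2)/\eta_j$. The first mistake of $I$ charges any expert at most $\sum_j1/\eta_j$. At a later mistake with $j_t<J$, the levels above $j_t$ are charged at most

$$\frac43\cdot\frac{\ln2}{\eta_{j_t+1}}\le\frac1{\eta_{j_t+1}}$$

in total, and level $j_t+1$ writes a letter other than *stay*. So for every expert $\omega$ present at the start of $I$, its extension by $\bar\omega_1,\dots,\bar\omega_J$ is charged at most

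$$\Gamma=\sum_{t\in I}X_t+\sum_j\frac{N_j+1}{\eta_j}$$

during $I$.

Let $F_j$ and $F_j'$ be the functions (5) at the start and at the end of $I$. We claim that

$$F_j'(\omega_1\bar\omega_1,\dots,\omega_j\bar\omega_j)\le F_j(\omega_1,\dots,\omega_j)+\Gamma+\sum_{i>j}\frac1{\eta_i}\ln\frac1{\nu(\bar\omega_i)}.$$

The case $j=J$ was just shown. To pass from $j$ to $j-1$, keep only the words ending in $\bar\omega_j$ in the sum (5), and use $\nu(\omega_j\bar\omega_j)=\nu(\omega_j)\nu(\bar\omega_j)$.

Since $-\ln(1-\beta)\le2\beta$, we have

$$\ln\frac1{\nu(\bar\omega_j)}\le2\beta M+(N_j+1)(\Lambda-1).$$

Combining Proposition 3, the claim for $j=0$, Proposition 4 and (4),

$$M\le F_0'-F_0\le\sum_{t\in I}X_t+\frac\epsilon4M+\frac\Lambda\eta\Big(\frac43+16c^2J(B^2+4BP)\Big).$$

Substitute (11) and divide by $1-\epsilon/4$. The bound follows from $(1-\epsilon/4)^{-2}\le1+\epsilon$ and $(1-\epsilon/4)^{-1}\le4/3$.

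For the bound in expectation, replace (11) by $E_t[X_t]\le\lambda_t/(1-\epsilon/4)$, which follows from (10) and Jensen's inequality. □

Both $J$ and $\Lambda$ are $O(\ln(K/\epsilon))$. For the margin link, therefore,

$$R=O\Big(\frac K\epsilon\Big(D+\ln\frac1\delta\Big)\ln^3\frac K\epsilon\Big).$$

**COROLLARY 3.** *With the margin link, the following bounds hold in the same sense as in Theorem 2:*

*(i) $M\le(1+\epsilon)L+R$;*

*(ii) if $\epsilon\le1/(4K)$, then $M\le\sum_{t\in I}\min\{1+\epsilon,\ell_t(U_t)\}+R$.*

PROOF. Evaluate $m$ and $\hat y$ at $U_t^\top\mathbf x_t$, and write $\ell=\ell_t(U_t)$. If $y_t=\hat y$, then $\ell=(1-m)_+\le1$ and $\lambda_t=(1-1/K)\ell^2$. If $y_t\ne\hat y$, then $\ell\ge1+m$ and $\lambda_t=1-(1-m)_+^2/K$. In both cases $\lambda_t\le\min\{1,\ell\}$, which proves (i).

Now let $\epsilon\le1/(4K)$. In the first case, $(1+\epsilon)\lambda_t\le\ell\le1$. In the second case with $m\le1/2$, we have $\lambda_t\le1-1/(4K)$, so $(1+\epsilon)\lambda_t\le1\le\ell$. In the second case with $m>1/2$, we have $(1+\epsilon)\lambda_t\le1+\epsilon\le\ell$. This proves (ii). □

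**Remark I.** Algorithm 1 does not need $B$, $P$, $\delta$ or the interval. For a direct comparison with (1), take $\epsilon=1/(4K)$ and a fixed $U$. Part (ii) gives

$$E[M]\le\sum_{t=1}^T\ell_t(U)+O\big(K^2(1+|U|_F^2)\ln^3K\big),$$

so the term in $T$ disappears. The logistic loss of [20] can be treated in the same way. The softmax link satisfies $1.4\lambda_t\le-\log_2\sigma_{y_t}$, so with $\epsilon=0.4$ the expected excess over that loss is $O(KD\ln^3K)$.

### 3.4 Finding ε using the Number of Mistakes

The best $\epsilon$ depends on $L$, which the learner never observes. In the spirit of [21], we set the tradeoff parameter from the learner's own record.

Fix an integer $\alpha\ge1$, which serves as a guess for $D$. In epoch $i=0,1,\dots$, run a fresh copy of Algorithm 1 with the margin link and $\epsilon=2^{-i}$. End the epoch when this copy has made $\alpha K4^i$ mistakes.

**THEOREM 4.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, all intervals $I=\{1,\dots,T\}$ satisfy*

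$$M\le L+O\big(\sqrt{AL}\,\ln^3(A+L)+A\ln^6(A+L)\big),$$

*where $A=K(\alpha+D+\ln\frac1\delta)^2/\alpha$.*

PROOF. Apply Corollary 3(i) to epoch $i$, conditionally on the past, with confidence parameter $\delta2^{-i-1}$. That bound is uniform in the end of the interval, so it covers the random end of the epoch. With probability at least $1-\delta$ it holds in all epochs.

Let $M_i$ and $L_i$ be the mistakes and ramp loss of epoch $i$ up to trial $T$. The inequality $M_i\le(1+\epsilon)L_i+R$ implies $M_i\le L_i+\epsilon M_i+R$, the latter being trivial when $M_i\le L_i$. Since $\epsilon M_i\le\alpha K2^i$, formula (9) gives

$$M_i\le L_i+O\Big(K2^i\Big(\alpha+D+\ln\frac1\delta\Big)(i+\ln K)^3\Big).$$

Let $r$ be the epoch of trial $T$. Either $r=0$ or $M\ge\alpha K4^{r-1}$, so $2^r\le1+2\sqrt{M/(\alpha K)}$. Summing over $i\le r$,

$$M\le L+O\big((A+\sqrt{AM})\ln^3(A+M)\big).\tag{12}$$

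Since $\ln^3u=O(u^{1/4})$, inequality (12) shows that either $M\le\max\{A,2L\}$ or $M=O(A^2)$. In both cases $\ln(A+M)=O(\ln(A+L))$. Substituting this into (12) and solving the quadratic inequality in $\sqrt M$ completes the proof. □

**COROLLARY 5.** *For fixed $\delta$, the choice $\alpha=\lceil D\rceil$ gives $M\le L+\tilde O(\sqrt{KDL}+KD)$, where $D$ may be any upper bound known in advance. The choice $\alpha=1$ needs no prior knowledge and gives $M\le L+\tilde O(D\sqrt{KL}+KD^2)$.*

## 4. LOWER BOUNDS

In this section the dimension is at least $T+1$, the vectors $\mathbf e_0,\mathbf e_1,\dots$ are orthonormal, and $\mathbf 1_k$ is the $k$th basis vector of $\mathbb R^K$. The learner may use unlimited computation.

### 4.1 Optimality of the Rate

The first construction below uses a safe but uninformative default label, as Erez et al. [9] do for finite classes. The second is the argument of [8] for separable data, with drift added.

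**THEOREM 6.** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge3$, $B\ge\sqrt{10}$, $P\ge0$, $D=1+B^2+BP$ and $T\ge KD$. For every learner, each statement below holds for some fixed sequence of $T$ examples and comparators with norm at most $B$ and path length at most $P$:*

*(i) $E[M]\ge L+c_0\sqrt{KDT}$;*

*(ii) $L=0$ and $E[M]\ge c_0KD$.*

PROOF. Put $n_0=\lfloor(B^2-2)/8\rfloor$ and $N=n_0(1+\lfloor P/(2B)\rfloor)$. We have $n_0\ge B^2/18$ and $1+\lfloor P/(2B)\rfloor\ge(1+P/B)/3$. Hence $D/60\le N\le D$.

(i) Set

$$n=\big\lfloor\sqrt{(K-1)T/N}\big\rfloor,\qquad b=\lfloor T/n\rfloor,\qquad\kappa=\frac{K-1}{8n}.$$

Then $K-1\le n\le T$ and $\kappa\le1/8$.

Block $i\le b$ presents the instance $(\mathbf e_0+\mathbf e_i)/\sqrt2$ for $n$ trials. Independently for each block, draw $k_i$ uniformly from $\{2,\dots,K\}$, and declare the block *special* with probability $\kappa$ and *ordinary* otherwise. In each trial, independently, the label is 1 with probability $2/5$. Otherwise it is $k_i$ in a special block, and a fresh uniform element of $\{2,\dots,K\}$ in an ordinary block. Stop after the $N$th special block or after block $b$, whichever comes first. Fill the remaining trials with the example $(\mathbf e_0/\sqrt2,1)$.

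Divide the special blocks into consecutive groups of $n_0$, the last possibly smaller. The comparator has first column $\sqrt2\,\mathbf e_0$. For each block $i$ of the current group, it has a summand $2\sqrt2\,\mathbf e_i$ in column $k_i$. Its squared norm is at most $2+8n_0\le B^2$. It changes at most $\lfloor P/(2B)\rfloor$ times, so its path length is at most $P$.

The comparator's scores are $\mathbf 1_1$ in an ordinary block and $\mathbf 1_1+2\cdot\mathbf 1_{k_i}$ in a special block. Its expected ramp loss per trial is $3/5$ and $2/5$, respectively, and zero on the filling trials.

Condition on the past at the start of a block. Let $\xi$ be the expected number of predictions other than 1 if the block is ordinary. Each of them errs with probability at least $7/10$, while label 1 errs with probability $3/5$. So an ordinary block has expected excess at least $\xi/10$. In a special block, predicting $k_i$ has expected excess zero, and any other prediction has expected excess at least $1/5$.

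Couple the ordinary and special runs of the block by using the same randomness for the learner and the same occurrences of label 1. Suppose that, in the ordinary run, no prediction other than 1 is correct or equal to $k_i$. Then both runs receive the same feedback, and the special run never predicts $k_i$. Since $k_i$ is independent of the ordinary run, a union bound shows that this event has probability at least $1-2\xi/(K-1)$. The expected excess of the block is therefore at least

$$(1-\kappa)\frac\xi{10}+\frac{\kappa n}5\Big(1-\frac{2\xi}{K-1}\Big)=\frac{\kappa n}5+\xi\Big(\frac{1-\kappa}{10}-\frac1{20}\Big)\ge\frac{\kappa n}5.$$

Summing over the blocks that are played, the expected excess is at least $n/5$ times the expected number of special blocks played. That number is distributed as $\min\{N,S\}$, where $S$ is binomial with mean

$$\mu=b\kappa\le\frac{(K-1)T}{8n^2}\le\frac N2.$$

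From $\min\{N,S\}\ge S-S^2/(4N)$ and $E[S^2]\le\mu+\mu^2\le2N\mu$, we get $E[\min\{N,S\}]\ge\mu/2$. The expected excess is thus at least

$$\frac{n\mu}{10}=\frac{b(K-1)}{80}\ge\frac{(K-1)T}{160n}\ge\frac{\sqrt{(K-1)NT}}{160}.$$

The sequence was drawn independently of the learner, so some fixed sequence attains this value.

(ii) For $i=1,\dots,N$, present $\mathbf e_i$ for $K$ trials with one uniformly random label $k_i$. Repeat the last example until trial $T$. In each block, the first $r$ guesses are all wrong with probability at least $1-r/K$. Each block therefore causes at least $(K-1)/2$ mistakes in expectation. Group the blocks as in (i), and put a summand $\mathbf e_i$ in column $k_i$ for each block of the current group. These comparators meet the constraints and have zero loss. □

**Remark II.** Let $L^*\ge0$. Apply (i) with $T=\lfloor L^*\rfloor$ when this is at least $KD$, and (ii) otherwise. This forces an excess of $\Omega(\sqrt{KDL^*}+KD)$ on a sequence with $L\le L^*$, which matches Corollary 5.

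Both benchmarks in Corollary 3 exceed $L$ by at most $\epsilon T$. For $\epsilon\le c_0/2$, part (i) with $T=\lceil c_0^2KD/(4\epsilon^2)\rceil$ shows that the additive term there must be $\Omega(KD/\epsilon)$. For larger $\epsilon$, part (ii) gives the same conclusion.

### 4.2 The Role of Good Links

Theorem 2 with $\epsilon=T^{-1/2}$ gives an excess of order $\sqrt T$, up to logarithms, for every good link. Lipschitz continuity of the link would not be enough.

**PROPOSITION 5.** *Let $K\ge3$ and let $\sigma$ be the Euclidean projection onto the simplex. For every learner there are a fixed $U$ with $|U|_F^2\le10$ and an adaptive environment such that $E[M-\sum_{t\le T}\lambda_t]=\Omega(T^{2/3})$.*

PROOF. Let $n=\lceil T^{1/3}\rceil$ and $b=\lfloor T/n\rfloor\le n^2$. Play $b$ blocks as in Theorem 6(i), all of them special, but end a block early as soon as the learner predicts a label other than 1. Fill the remaining trials as before.

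Let $U$ have first column $\sqrt2\,\mathbf e_0$ and, for each $i\le b$, a summand $(2\sqrt2/n)\mathbf e_i$ in column $k_i$. Then $|U|_F^2=2+8b/n^2\le10$. In block $i$ the link puts probability $1-1/n$ on label 1 and $1/n$ on $k_i$, so $\lambda_t$ has mean $3/5-1/(5n)$. On the filling trials, $\lambda_t=0$.

Predicting 1 has expected excess $1/(5n)$ and reveals nothing about $k_i$. Any other prediction therefore errs with probability at least $7/10$ and has expected excess at least $1/10$. Each block contributes at least $1/10$ however it ends. Some choice of the $k_i$ attains the average total, which is at least $b/10$. □

## 5. CONCLUSION

We showed that a learner with bandit feedback can compete with the ramp loss $L$ of drifting linear classifiers. The excess is $\tilde O(\sqrt{KDL}+KD)$ regardless of the horizon and the dimension, and this rate is optimal up to logarithmic factors for $K\ge3$.

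The main limitation is computational, since Algorithm 1 holds $(2K+2)^{JM}$ experts after $M$ mistakes. A polynomial-time version seems unlikely in general. Under a cryptographic assumption, halfspaces with a Lipschitz transfer function cannot be learned agnostically in time polynomial in the Lipschitz constant, even with full feedback [19]. It would be useful to identify natural data for which the algorithm can be approximated efficiently, and to determine the exact logarithmic factors.

## 6. REFERENCES

[1] Z. Allen-Zhu, S. Bubeck, and Y. Li. Make the minority great again: First-order regret bound for contextual bandits. In *ICML*, 2018.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[3] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36, 1999.

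[4] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[5] A. Beygelzimer, F. Orabona, and C. Zhang. Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret. In *ICML*, 2017.

[6] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. In *ICML*, 2019.

[7] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*, 2017.

[8] A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. In *COLT*, 2013.

[9] L. Erez, A. Cohen, T. Koren, Y. Mansour, and S. Moran. The real price of bandit information in multiclass classification. In *COLT*, 2024.

[10] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453.

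[11] D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. In *COLT*, 2018.

[12] D. J. Foster and A. Krishnamurthy. Contextual bandits with surrogate losses: Margin bounds and efficient algorithms. In *NeurIPS*, 2018.

[13] M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1, 2001.

[14] S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Efficient bandit algorithms for online multiclass prediction. In *ICML*, 2008.

[15] T. V. Marinov. Oracle-efficient first-order regret bounds for general agnostic contextual bandits. arXiv:2612.44162.

[16] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NIPS*, 2015.

[17] S. Sakaue, H. Bao, and Y. Cao. Non-stationary online structured prediction with surrogate losses. arXiv:2510.07086.

[18] O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. In *NeurIPS*, 2024.

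[19] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40(6), 2011.

[20] Y. Shibukawa, T. Tsuchiya, S. Sakaue, and K. Yamanishi. Bandit and delayed feedback in online structured prediction. In *NeurIPS*, 2025.

[21] H. Valizadegan, R. Jin, and S. Wang. Learning to trade off between exploration and exploitation in multiclass bandit prediction. In *KDD*, 2011.

[22] D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. In *NeurIPS*, 2020.

[23] D. van der Hoeven, F. Fusco, and N. Cesa-Bianchi. Beyond bandit feedback in online multiclass classification. In *NeurIPS*, 2021.
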